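# Limit equilibria of discrete-time Stackelberg mean field games with many leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-horizon Stackelberg mean field game with $K$ identical leaders, each of weight $1/K$, and a continuum of followers. The leaders have private controlled Markov types. They commit to policies that depend continuously on the followers' mean field, which is the only public signal. The followers make logit choices and have monotone rewards and nondegenerate dynamics. We determine all limits, as $K\to\infty$, of symmetric approximate equilibria in the optimistic sense, provided the leaders can move the followers' last-period rewards in three independent directions.

The limits need not solve the mean field game. They are exactly the plans that pay at least a minmax value and are optimal for a leader given what they offer the followers. If the followers' response to the equilibrium policies must be unique, a mountain-pass condition replaces the minmax condition. When the leaders also make logit choices, a unique cartel optimum that leaves a temptation in the last period is an exact equilibrium for every large $K$, with a unique response. Finally, policies with loop gain at most $1-\eta$ have competitive limits when $\eta K\to\infty$, and this scale is sharp.

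## I. Introduction

Sellers on online platforms, transport operators and electricity retailers often announce rules that tie their future prices to demand. Customers read these rules and plan ahead. A single firm can gain from such a commitment. A regulator would like to know whether the gain disappears when there are many firms, each with a negligible share.

Without commitment, small players are well understood. Mean field games [1], [2] describe players who take the population state as given. Limits of finite-player equilibria have been identified with mean field equilibria through the master equation [3] and, in a weak form, through compactness [4]. Related anti-folk theorems show that collusion breaks down in large repeated games with noisy aggregate monitoring [5], [6].

With commitment, convergence results such as [7], [8] keep one leader and let the number of followers grow. Si, Huang and Wu [9] allow many minor leaders in a linear-quadratic game and build an approximate equilibrium from a mean field solution. Vasal [10], extending [11], proposed a master equation for several leaders, and a version for infinitely many. In that version, the prescription chosen by the representative leader also drives the leaders' mean field, so she acts as though all leaders copied her. Mean field reasoning suggests instead that she should take both populations as given. Neither description is derived in [10] from the game with $K$ leaders.

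In this paper, we find the limit for symmetric equilibria in a version of that model with logit followers. Our assumptions are monotonicity (A1), nondegenerate follower dynamics (A2), and three independent last-period instruments (A3).

- Theorem 1 characterizes the limit outcomes under (A1)–(A3), both with and without the requirement of a unique follower response. The competitive outcomes and the cartel optima are always among them.
- Theorem 2 gives exact equilibria for logit leaders under strict versions of these conditions. The Lipschitz constants of the policies stay bounded as $K$ grows.
- Theorem 3 shows how much feedback is needed to prevent a competitive limit. It does not use (A3).

The mechanism is as follows. The leaders commit to deliver what the followers' early behavior shows that they expect. A whole curve of expectations then becomes almost self-fulfilling, and a change of order $1/K$ decides which point of the curve is realized. Every leader is pivotal, although no leader observes another's action and the followers care only about the average.

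Several of these ideas have precedents. Roberts [12] showed that small firms can keep market power at critical points of an economy's equilibrium correspondence. Our followers have no such points, and the leaders create them. Supply functions are known to support many outcomes in static markets without uncertainty [13], and our one-period Example 1 is of that kind. In [14], agents report deviations to competing principals, whereas our followers send no messages. Feedback on aggregate behavior gives a single government unique implementation in [15]. Recovering values from choice frequencies is the inversion of [16]. To our knowledge, the characterization of the many-leader limit and the dynamic construction behind it are new.

Section II gives the model and Section III the equilibrium notion. Section IV characterizes the limit. Sections V and VI treat two special cases, and Section VII concludes. The proofs are in the appendices.

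### A. Notation

We write $\mathcal P(\mathcal X)$ for the distributions on a finite set $\mathcal X$, and $z_{1:t}=(z_1,\dots,z_t)$. Norms and inner products are Euclidean, and $\operatorname{ri}$ denotes relative interior. Smooth means $C^\infty$. Paths are parametrized by $[0,1]$. The nearest point of an interval $I$ to $p$ is $\operatorname{clip}_I(p)$, and $p^-=\max(-p,0)$. Constants denoted by $C$ do not depend on $K$.

## II. Model

There are $T$ periods, $K\ge2$ leaders and a continuum of followers. The type sets $\mathcal X^l,\mathcal X^f$ and action sets $\mathcal A^l,\mathcal A^f$ are finite, with $|\mathcal X^f|\ge2$. Let $H$ be the space of vectors in $\mathbb R^{\mathcal X^f}$ with zero sum, and $\Pi$ the orthogonal projection onto it.

The leaders first announce their policies simultaneously. Period $t$ then runs as follows.

1. A follower of type $x$ takes an action $a$, receives $r_t(x,a)$ plus a private i.i.d. standard Gumbel shock attached to $a$, and moves to a type drawn from $Q^f_t(\cdot|x,a)$. The new distribution of types is $z_t$, and $z_0$ is given.
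2. Leader $i$ sees $z_{1:t}$ and her own history, including her type $X^i_t$, and takes an action $A^i_t$. Her next type is drawn from $Q^l_t(\cdot|X^i_t,A^i_t)$. Initial types are independent with law $\xi_1$.
3. A follower whose new type is $x'$ receives $R^f_t(x',z_t)+\frac1K\sum_i g_t(X^i_t,A^i_t)(x')$.

A follower knows the announced policies and observes only the mean field and her own types, shocks and actions. Constants do not affect her choices, so we take $g_t(x,a)\in H$. As in [10], the flow $z=z_{1:T}\in\mathcal Z=\mathcal P(\mathcal X^f)^T$ is deterministic. The followers are then affected by the leaders only through the *average offer*
$$w_t=\frac1K\sum_{i=1}^K\mathbb E\,g_t(X^i_t,A^i_t).$$

Leader $i$ receives $R^l_t(X^i_t,A^i_t,z_t,w_t)$ plus $\tau$ times the entropy of her mixed action, where $\tau\ge0$. The case $\tau=0$ is the ordinary expected reward. The case $\tau>0$ is the usual reduced form of private logit shocks. All players maximize their expected total reward. The functions $R^f_t$ and $R^l_t$ are smooth in $z_t$ and $w_t$. In each period we discard the leader types that cannot occur.

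For $v\in H$, define the followers' one-step value, logit prescription and transition matrix by
$$h_t(v)(x)=\log\sum_a\exp\big(r_t(x,a)+\langle Q^f_t(\cdot|x,a),v\rangle\big),$$
$$\pi^v_t(a|x)=\exp\big(r_t(x,a)+\langle Q^f_t(\cdot|x,a),v\rangle-h_t(v)(x)\big),$$
$$P_t(v)(x,x')=\sum_a\pi^v_t(a|x)Q^f_t(x'|x,a).$$
The derivative of $h_t$ is $P_t$. We use three assumptions.

- **(A1)** $\langle R^f_t(\cdot,z_t)-R^f_t(\cdot,z'_t),z_t-z'_t\rangle\le0$ for all $t,z_t,z'_t$.
- **(A2)** The law $z_0$ has full support. For each $t$, the vectors $Q^f_t(\cdot|x,a)-Q^f_t(\cdot|x,a')$ span $H$. For $t\ge2$, every matrix $P_t(v)$ is invertible.
- **(A3)** The vectors $g_T(x,a)-g_T(x,a')$ span a space $E$ of dimension at least three.

We assume (A1) and (A2) throughout and say when (A3) is needed. Assumption (A1) is Lasry–Lions monotonicity. The invertibility in (A2) holds by diagonal dominance if $Q^f_t(x|x,a)>1/2$ for all $x,a$. Assumption (A3) holds for generic $g_T$ if $|\mathcal X^f|\ge4$ and $|\mathcal A^l|\ge4$, whatever the horizon.

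Besides the logit shocks, the model differs from [10] in the following ways. Leaders' actions are not public, each kernel depends only on the player's own type and action, and there are no major followers. Commitments are chosen once, and are not required to be optimal again at later histories.

## III. Preliminaries

### A. The followers' response

Given $w\in H^T$, a flow $z$ is a mean field equilibrium of the followers if, with $h_{T+1}=0$,
$$v_t=\Pi\big[R^f_t(\cdot,z_t)+h_{t+1}(v_{t+1})\big]+w_t,\qquad z_t=z_{t-1}P_t(v_t),\qquad t=1,\dots,T.\tag{1}$$

**Lemma 1.** For every $w\in H^T$, system (1) has exactly one flow $z=G(w)$. Moreover:

1. $\langle w-w',G(w)-G(w')\rangle\ge|G(w)-G(w')|^2/T$ for all $w,w'$.
2. $G$ is a diffeomorphism onto a relatively open set of flows.
3. The derivative of $G_1:w\mapsto z_1$ is injective on the directions supported in period $T$.

*Proof:* See Appendix A. ∎

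### B. Plans and commitments

A *plan* is a list $\mu=(\mu_t(x,a))$ of nonnegative numbers with
$$\sum_a\mu_1(x,a)=\xi_1(x),\qquad\sum_a\mu_{t+1}(x',a)=\sum_{x,a}\mu_t(x,a)Q^l_t(x'|x,a).$$
Along a given flow, every policy of a leader induces a plan. Conversely, a plan is induced by the prescriptions $\gamma^\mu_t(a|x)=\mu_t(x,a)/\sum_{a'}\mu_t(x,a')$, which have the largest entropy among policies inducing it.

The plans form a polytope $M$. Its relative interior $M^\circ$ consists of the strictly positive plans. The offer of a plan is $\Gamma\mu$, where $(\Gamma\mu)_t=\sum_{x,a}\mu_t(x,a)g_t(x,a)$. Let $\mathcal Y=\Gamma M$, with diameter $d_{\mathcal Y}$. Then $\Gamma M^\circ=\operatorname{ri}\mathcal Y$.

If the average offer is $w\in\mathcal Y$, plan $\mu$ earns
$$U(\mu,w)=\sum_{t,x,a}\mu_t(x,a)\big[R^l_t(x,a,G_t(w),w_t)-\tau\log\gamma^\mu_t(a|x)\big].$$
This function is continuous, concave in $\mu$, and $C_U$-Lipschitz in $w$ for some constant $C_U$. Put
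$$u(y,w)=\max_{\mu\in M:\ \Gamma\mu=y}U(\mu,w),\qquad J(w)=u(w,w),\qquad B(w)=\max_{y\in\mathcal Y}u(y,w).$$
Thus $J(w)$ is the best common payoff when all leaders offer $w$, and $B(w)\ge J(w)$ is the payoff of a best reply with $w$ held fixed. The function $u$ is concave in $y$ and $C_U$-Lipschitz in $w$. It is jointly continuous, because the fibers of a linear map on a polytope vary in a Lipschitz way over its image [17].

A plan $\mu$ with offer $w=\Gamma\mu$ is called:

- *efficient* if $U(\mu,w)=J(w)$;
- *competitive* if $U(\mu,w)=B(w)$;
- a *cartel optimum* if $U(\mu,w)=\max J$.

Competitive plans are the solutions of the two-population mean field game. They exist by Kakutani's theorem.

A *commitment* is a continuous map $\sigma:\mathcal Z\to M$ whose period-$t$ component depends only on $z_{1:t}$. A *response* to $(\sigma^1,\dots,\sigma^K)$ is a point $w\in\mathcal Y$ with
$$w=\frac1K\sum_{i=1}^K\Gamma\sigma^i(G(w)).\tag{2}$$
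Every profile has a response, by Brouwer's theorem.

### C. Equilibrium with many leaders

**Definition 1.** Let $w$ be a response to $(\sigma,\dots,\sigma)$, and let $\mu=\sigma(G(w))$. The pair $(\sigma,w)$ is an *$\varepsilon$-equilibrium with outcome $\mu$* if
$$U\big(\sigma'(G(w')),w'\big)\le U(\mu,w)+\varepsilon$$
for every commitment $\sigma'$ and every response $w'$ to $(\sigma',\sigma,\dots,\sigma)$. It is *exact* if $\varepsilon=0$. It is *determinate* if $w$ is the only response to $(\sigma,\dots,\sigma)$.

This is the optimistic convention: a deviator may count on the response she likes best. No equilibrium is therefore sustained by selecting an unfavorable response after a deviation. A determinate equilibrium remains an equilibrium under every rule for selecting responses.

**Definition 2.** A plan is a *limit outcome* if it is the limit of outcomes of $\varepsilon_n$-equilibria with $K_n$ leaders, where $K_n\to\infty$ and $\varepsilon_n\to0$. It is a *determinate limit outcome* if these equilibria can be chosen determinate.

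## IV. Characterization of the limit

### A. Backward recursion

The functions $J$ and $B$ are computed by a recursion that does not involve $K$. Fix $w\in\mathcal Y$ and shadow prices $\lambda\in H^T$.

1. Set $V^{\lambda,w}_{T+1}=0$.
2. For $t=T,\dots,1$, set
$$V^{\lambda,w}_t(x)=\max_{\gamma\in\mathcal P(\mathcal A^l)}\sum_a\gamma(a)\Big[R^l_t(x,a,G_t(w),w_t)-\langle\lambda_t,g_t(x,a)\rangle-\tau\log\gamma(a)+\langle Q^l_t(\cdot|x,a),V^{\lambda,w}_{t+1}\rangle\Big].\tag{3}$$

Dynamic programming gives $\langle\xi_1,V_1^{\lambda,w}\rangle=\max_y[u(y,w)-\langle\lambda,y\rangle]$. By concave duality,
$$B(w)=\langle\xi_1,V^{0,w}_1\rangle,\qquad J(w)=\inf_\lambda\big[\langle\xi_1,V^{\lambda,w}_1\rangle+\langle\lambda,w\rangle\big].$$
Running maximizing prescriptions forward produces a plan $\mu$, which is efficient if $\Gamma\mu=w$. The mean field game is this forward–backward system with $\lambda=0$. The next theorem shows that the shadow prices need not vanish as $K\to\infty$.

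**Theorem 1.** Assume (A1)–(A3). Let $\mu^*$ be a plan and $y^*=\Gamma\mu^*$.

**(a)** The plan $\mu^*$ is a limit outcome if and only if it is efficient and
$$J(y^*)\ge\min_{w\in\mathcal Y}B(w).$$

**(b)** The plan $\mu^*$ is a determinate limit outcome if and only if it is efficient and the connected component of $y^*$ in
$$\{w\in\mathcal Y:J(w)\le J(y^*)\}$$
contains a point $w$ with $B(w)\le J(y^*)$.

If the condition in (a) holds, then for every $\varepsilon>0$ there is $L$ such that, for all large $K$, an $L$-Lipschitz commitment gives an $\varepsilon$-equilibrium with outcome within $\varepsilon$ of $\mu^*$. If the condition in (b) holds, this equilibrium can be chosen determinate.

*Proof:* Sufficiency is proved in three parts. Part 1 (Appendix B) builds a commitment from a path of plans that starts at the target and ends at a punishment. Part 2 (Appendix C) puts any path in the general position that this construction needs. Part 3 (Appendix D) chooses the path. The converse, which does not use (A3), is in Appendix E. ∎

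**Remark.** Condition (b) is a mountain-pass condition. A punishment must be reachable from the target without crossing offers at which the leaders would all do better. Every competitive plan satisfies it, with $w=y^*$. So does every cartel optimum, since its sublevel set is all of $\mathcal Y$ and contains a competitive offer. If some competitive plan is not a cartel optimum, then $\min B<\max J$, and the offers of the limit outcomes contain a nonempty relatively open subset of $\mathcal Y$.

## V. Special case 1: When the leaders make logit choices

Let $\tau>0$. Each $y\in\operatorname{ri}\mathcal Y$ then has a unique efficient plan $m(y)$, as shown in Appendix F. We say that $y$ *leaves a temptation* if $U(\cdot,y)$ can be raised above $U(m(y),y)$ by changing only the period-$T$ prescription.

**Theorem 2.** Assume (A1)–(A3) and $\tau>0$. Let $y^*\in\operatorname{ri}\mathcal Y$ leave a temptation and satisfy $J(y^*)>\min B$. Then there is $L$ such that, for all large $K$, the plan $m(y^*)$ is the outcome of an exact equilibrium with an $L$-Lipschitz commitment. The equilibrium can be chosen determinate in each of the following cases:

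1. $y^*$ is the unique maximizer of $J$.
2. A smooth path $y(s)$ in $\operatorname{ri}\mathcal Y$ has $y(0)=y^*$, $B(y(1))<J(y^*)$, and $J(y(s))\le J(y^*)-\alpha s$ for some $\alpha>0$ and all $s$.

**Corollary 1.** Assume (A1)–(A3) and $\tau>0$. Suppose the cartel optimum is unique and its offer leaves a temptation. Then it is the outcome of an exact determinate equilibrium for all large $K$, with Lipschitz constants bounded in $K$.

*Proof:* See Appendix F for both statements. ∎

For instance, let $R^l_t=\rho_t(x,a)+\langle b_t,w_t\rangle$, with $b_T$ not orthogonal to $E$. By strict concavity, the competitive plan and the cartel optimum are both unique. The cartel's first-order condition gives the shadow price $\lambda=-b$, so its offer leaves a temptation. Corollary 1 applies. Exact equilibria can thus fail to converge to the mean field game even when that game has a unique solution.

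## VI. Special case 2: When the loop gain is below one

Write $\varphi(w)=\Gamma\sigma(G(w))$. For $0<\eta\le1$, we say that $\sigma$ has *loop gain at most $1-\eta$* if
$$\langle\varphi(w)-\varphi(w'),G(w)-G(w')\rangle\le(1-\eta)\langle w-w',G(w)-G(w')\rangle\quad\text{for all }w,w'\in\mathcal Y.\tag{4}$$
This holds with $\eta=1$ for constant commitments, and more generally for congestion pricing rules, meaning those with $\langle\Gamma\sigma(z)-\Gamma\sigma(z'),z-z'\rangle\le0$. By Lemma 1, it also holds if $\Gamma\sigma$ is $(1-\eta)/T$-Lipschitz.

**Theorem 3.** Assume (A1) and (A2). There is $C$, depending only on the game, with the following properties. If an $\varepsilon$-equilibrium $(\sigma,w)$ has loop gain at most $1-\eta$, its outcome $\mu$ satisfies
$$B(w)-U(\mu,w)\le\varepsilon+\frac{C}{\eta K}.$$
Hence all limits are competitive when $\varepsilon\to0$ and $\eta K\to\infty$. Conversely, every competitive plan, used as a constant commitment, is a determinate $C/K$-equilibrium.

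*Proof:* See Appendix G. ∎

No constant lower bound on $\eta K$ can replace the condition $\eta K\to\infty$.

**Example 1.** Let $T=1$ and $\tau=0$. Each follower chooses her new type in $\{0,1\}$, and $r=R^f=0$. A leader has one type and pays a bonus $a\in\{0,1\}$ to type 1. Identify $w\in[0,1]$ with the average bonus and $z$ with the share of type 1. Then $G(w)=1/(1+\exp(-w))$, and $G'>1/6$ on $[0,1]$.

Fix an integer $n\ge1$ and let $R^l=6(n+1)z-a$. The only competitive offer is $0$, and the cartel offers $1$. For $K>n$, put $\eta=n/(K-1)$. Let each leader pay the bonus with probability
$$(1-\eta)\operatorname{clip}_{[0,1]}\big(G^{-1}(z)\big)+\eta.$$
The loop gain is $1-\eta$, and the only response is $w=1$. If one leader deviates and ends up offering $y'$, then (2) gives $(n+1)w=n+y'$. Her payoff is $(n+1)(6G(w)-w)+n$, which increases in $w$. So the cartel optimum is an exact determinate equilibrium for every $K>n$, although $\eta K>n$.

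**Example 2.** Assumption (A3) cannot be dropped from Theorem 1. Keep the followers of Example 1, where $\dim E=1$, and let $R^l=12z+a$. The function $J$ increases and $J(1/2)>B(0)$, so the offer $1/2$ satisfies both conditions of the theorem. Now take any $\varepsilon$-equilibrium with response $w$, and let one leader commit to $a=1$. By the intermediate value theorem, there is a response $w'\ge w$, at which she gains at least $1-w$. The only limit offer is therefore $1$.

## VII. Conclusion

Under (A1)–(A3), we have identified the symmetric limit outcomes of Stackelberg mean field games with many leaders. They are the efficient plans that satisfy a minmax condition, or a mountain-pass condition if the response must be unique. A large number of leaders does not by itself force a competitive outcome. It does so when the loop gain of their rules stays below one by much more than $1/K$.

The construction uses an exactly observed deterministic mean field and exact follower equilibrium, and uniqueness of the response rests on a term of order $1/K$. We make no claim about finitely many followers, aggregate noise or asymmetric equilibria. We also do not know whether dimension two suffices in (A3).

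## Appendix A: Proof of Lemma 1

Given a flow, solve the first equation of (1) backward and then the second forward. This is a continuous self-map of $\mathcal Z$, so a solution exists.

*Item 1 and uniqueness.* We follow the argument of Lasry and Lions [1]. Let $(z,v)$ and $(z',v')$ solve (1) for $w$ and $w'$. Let $p,p'$ be the corresponding laws of a follower's types and actions. Under any follower policy with flow $\tilde z$,
$$\mathbb E\log\frac p{p'}=\sum_t\Big[\langle\tilde z_t,v_t-v'_t\rangle-\langle\tilde z_{t-1},h_t(v_t)-h_t(v'_t)\rangle\Big].$$
Subtract this identity under $p'$ from the identity under $p$. Since $z_0=z_0'$, (1) and (A1) give
$$\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)=\sum_t\big\langle z_t-z'_t,\;v_t-v'_t-h_{t+1}(v_{t+1})+h_{t+1}(v'_{t+1})\big\rangle\le\langle z-z',w-w'\rangle.$$
By Pinsker's inequality, the left side is at least $|z_t-z'_t|^2$ for every $t$. This proves uniqueness and item 1. In particular, $G$ is Lipschitz.

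*Item 2.* By the spanning condition, every type can be entered in every period. So all flows solving (1) are strictly positive. For strictly positive $z_{t-1}$, the derivative of $v\mapsto z_{t-1}P_t(v)$ is
$$\sum_xz_{t-1}(x)\operatorname{Cov}_{a\sim\pi^v_t(\cdot|x)}\big[Q^f_t(\cdot|x,a)\big].\tag{5}$$
This is positive definite on $H$, again by the spanning condition. Hence $(z_{t-1},v)\mapsto(z_{t-1},z_{t-1}P_t(v))$ is a diffeomorphism onto an open set, on which $v_t$ is a smooth function of $(z_{t-1},z_t)$.

Consider the open set of positive flows whose consecutive pairs lie in these sets. On it, the first equation of (1) defines a smooth function $w=Y(z)$. A flow solves (1) exactly when it lies in this set and $Y(z)=w$, so $Y=G^{-1}$. Since $G$ is Lipschitz, $DY$ is injective. The inverse function theorem shows that $G$ is smooth.

*Item 3.* Differentiate (1) in a direction $\dot w$ with $\dot w_t=0$ for $t<T$, and suppose $\dot z_1=0$. If $\dot z_{t-1}=\dot z_t=0$, then $\dot v_t=0$ by (5). If also $t<T$, the backward equation gives $\Pi P_{t+1}(v_{t+1})\dot v_{t+1}=0$. The matrix $P_{t+1}(v_{t+1})$ is invertible and fixes constants, so $\dot v_{t+1}$ is constant and hence zero. The forward equation then gives $\dot z_{t+1}=0$. By induction, $\dot z_T=\dot v_T=0$, and so $\dot w_T=0$. ∎

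## Appendix B: Part 1, the commitment

Regard $E$ as a subspace of $H^T$ supported in period $T$. Let $N$ be the space of arrays $\nu$ supported in period $T$ with $\sum_a\nu_T(x,a)=0$ for each $x$. These are the changes of the last prescription, and $\Gamma N=E$. Fix a linear map $\iota:E\to N$ with $\Gamma\iota=\mathrm{id}$.

**Lemma 2.** Let $\mu(s)$ be a smooth path in $M^\circ$, let $y(s)=\Gamma\mu(s)$, and let $\vartheta\in\mathbb R$. Let $S$ be a smooth real function of $z_1$, and put $F=S\circ G_1$. Let $\lambda(s)\in H^T$, $e(s)\in E$ and $c(s)\in\mathbb R$ be smooth, with $c(0)=0$. Suppose that, for all $s\in[0,1]$ and $y'\in\mathcal Y$,
$$F(y(s))=s,\qquad DF(y(s))\,e(s)>0,\qquad\langle\lambda(s),e(s)\rangle=1,\tag{6}$$
$$u(y',y(s))\le\vartheta-c(s)+\langle\lambda(s),y'-y(s)\rangle,\qquad B(y(1))<\vartheta.\tag{7}$$
Then there is $L$ such that, for all large $K$, some $L$-Lipschitz commitment $\sigma$ has the following properties.

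1. The point $y(0)$ is a response to $(\sigma,\dots,\sigma)$, with outcome $\mu(0)$.
2. A deviating leader earns at most $\vartheta$ in every response.
3. If $c>0$ on $(0,1]$, then $y(0)$ is the only response to $(\sigma,\dots,\sigma)$.

*Proof:* **Construction.** The map $G^{-1}$ is Lipschitz on the compact set $G(\mathcal Y)$. Extend it from this set to a Lipschitz map $\hat Y:\mathcal Z\to H^T$.

By (6) and (7), we can fix $\bar\beta,\kappa>0$ such that the following hold for all $s$ and all $|\beta|\le\bar\beta$:

- $\mu(s)+\beta\,\iota e(s)\in M$;
- $F(y(s)+\beta e(s))=s+\kappa'\beta$ for some $\kappa'=\kappa'(s,\beta)\ge\kappa$;
- $B(y(1))+C_U\bar\beta|e(1)|<\vartheta$.

For $q\in H^T$, put
$$q^\perp=q-\langle\lambda(s),q\rangle e(s),\qquad\psi_s(q)=\langle\lambda(s),q\rangle+|q^\perp|.$$
Let $k:\mathbb R\to\mathbb R$ be a Lipschitz function with $k(0)=0$, to be chosen below independently of $K$. Given a flow $z$, write $S=S(z_1)$ and define
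$$s=\operatorname{clip}_{[0,1]}(S),\qquad\beta=\operatorname{clip}_{[-\bar\beta,\bar\beta]}\Big(\psi_s\big(\hat Y(z)-y(s)\big)-\frac{k(S)}K\Big),\qquad\sigma(z)=\mu(s)+\beta\,\iota e(s).\tag{8}$$
Before period $T$, this plan depends only on $z_1$. So $\sigma$ is a commitment, and its Lipschitz constant is bounded in $K$.

**Responses.** Let one leader use any commitment, possibly $\sigma$. Let $w$ be a response and $y'$ her offer at $G(w)$. Evaluate $S,s,\beta$ at $G(w)$, and put $d=y'-y(s)-\beta e(s)$. Then $|d|\le d_{\mathcal Y}$, and (2) reads
$$w-y(s)=\beta e(s)+d/K.\tag{9}$$
Since $e(s)^\perp=0$, we have $\psi_s(w-y(s))=\beta+\psi_s(d)/K$. Thus (8) says that $\beta$ equals the clipped value of $\beta+(\psi_s(d)-k(S))/K$. It follows that
$$\psi_s(d)>k(S)\ \Rightarrow\ \beta=\bar\beta,\qquad\qquad\psi_s(d)<k(S)\ \Rightarrow\ \beta=-\bar\beta.\tag{10}$$
Also $S=F(w)$, so (9) gives
$$|S-s-\kappa'\beta|\le C|d|/K.\tag{11}$$

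**Property 2.** If $S\ge1$, then $s=1$. The deviator earns at most
$$B(w)\le B(y(1))+C_U\big(\bar\beta|e(1)|+d_{\mathcal Y}/K\big),$$
which is below $\vartheta$ for large $K$.

Now let $S<1$, so that $S-s=-S^-$. By (11),
$$\beta\le C|d|/K,\qquad|\beta|\le C\big(S^-+|d|/K\big).$$
For large $K$, the first bound gives $\beta<\bar\beta$. Hence $\psi_s(d)\le k(S)$ by (10).

Put $p=\langle\lambda(s),d\rangle$, so that $|d|\le|d^\perp|+|e(s)||p|$. By (7) and (9), the deviator earns at most
$$\begin{aligned}u(y',w)&\le\vartheta-c(s)+p+\beta+C_U|w-y(s)|\\&\le\vartheta-c(s)+C_1S^-+p+\frac{C_1}K\big(|p|+|d^\perp|\big),\end{aligned}$$
where $C_1>0$ depends on neither $k$ nor $K$.

Let $f(p)=p+|p|/2$. This is an increasing bijection of $\mathbb R$ with slopes at least $1/2$. For $K\ge2C_1$, the last two terms above sum to at most
$$f(p)+|d^\perp|/2\le f\big(p+|d^\perp|\big)=f(\psi_s(d))\le f(k(S)).$$
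We now choose
$$k(S)=f^{-1}\Big(c\big(\operatorname{clip}_{[0,1]}(S)\big)-C_1S^-\Big).$$
This function is Lipschitz and vanishes at $0$, and it gives $u(y',w)\le\vartheta$.

**Property 1.** At $z=G(y(0))$, formula (8) gives $S=s=\beta=0$ and $\sigma(z)=\mu(0)$.

**Property 3.** Suppose all leaders use $\sigma$. Then $d=0$, and (11) gives $S-s=\kappa'\beta$. Since $c>0$ on $(0,1]$, the number $k(S)$ has the sign of $S$.

If $S>0$, then (10) gives $\beta=-\bar\beta$. So $S<s$, which is possible only for $S<0$. If $S<0$, then (10) gives $\beta=\bar\beta$, so $S>s=0$. Both cases are contradictory. Hence $S=s=0$, then $\beta=0$, and $w=y(0)$. ∎

## Appendix C: Part 2, general position

Write $\lambda_E$ for the orthogonal projection of $\lambda$ onto $E$.

**Lemma 3.** Assume (A3), and let $\mu(s)$ be a smooth path in $M^\circ$.

1. After an arbitrarily $C^1$-small perturbation that fixes $\mu(0)$, the curve $\zeta(s)=G_1(\Gamma\mu(s))$ is injective and has $\zeta'(s)\ne0$ for all $s$.
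2. If $\zeta$ has these properties and $\lambda(s)$ is smooth with $\lambda_E(s)\ne0$ for all $s$, then there are smooth $S$ and $e$ satisfying (6).

*Proof:* Extend all paths smoothly beyond $[0,1]$. We use a standard fact. Suppose $\Theta(p,a)$ is smooth, $p$ ranges over an open subset of $\mathbb R^j$, and $\partial_a\Theta$ has rank greater than $j$ everywhere. Then $\Theta(\cdot,a)$ has no zero for almost every $a$. Indeed, the zero set lies locally in a submanifold of codimension $j+1$, whose projection to the $a$-space is null.

By Lemma 1 and (A3), the restriction of $DG_1$ to $E$ has rank $\dim E\ge3$ everywhere.

*Item 1.* Replace the path by $\theta\mapsto\mu(\theta)+\iota(\theta a+\theta^2a')$, with $(a,a')\in E^2$ small.

Consider $\zeta(s)-\zeta(s')$ for $s\ne s'$, where by symmetry $s\ne0$. For $b\in E$, the variation $\theta(\theta-s')b$ is of the allowed form. It fixes the offer at $s'$ and moves the offer at $s$ by a nonzero multiple of $b$. So the rank in $(a,a')$ is at least three, and the fact applies with $j=2$.

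For $\zeta'(s)$, use the variation $\theta(\theta-s)b$ if $s\ne0$, and $\theta b$ if $s=0$. It fixes the offer at $s$ and moves its velocity by a nonzero multiple of $b$. The fact applies with $j=1$. Almost every small $(a,a')$ therefore works.

*Item 2.* Let $A(s):E\to H$ be the restriction of $DG_1(y(s))$. For $a\in H$, put
$$\ell(s)=A(s)^*\big(\zeta'(s)+a\big)\in E.$$
The map $(s,\rho,a)\mapsto\ell(s)+\rho\lambda_E(s)$, with $\rho\in\mathbb R$, has rank $\dim E\ge3$ in $a$. Choose $a$ for which it has no zero, and so small that $\langle\zeta'+a,\zeta'\rangle>0$ on $[0,1]$.

The vectors $\ell(s)$ and $\lambda_E(s)$ are then linearly independent. Let $e(s)$ be the unique vector in their span whose inner product with each of them is $1$. It is smooth in $s$.

Put $n(s)=(\zeta'(s)+a)/\langle\zeta'(s)+a,\zeta'(s)\rangle$, extended smoothly from $[0,1]$ to $\mathbb R$. Since $\zeta$ is an embedded arc, there is a smooth function $S_0$ with $S_0(\zeta(s))=s$ on $[0,1]$. Define
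$$S(z_1)=S_0(z_1)+\big\langle n(S_0(z_1)),\,z_1-\zeta(S_0(z_1))\big\rangle.$$
Then $S(\zeta(s))=s$. Since $\langle n,\zeta'\rangle=1$, we also have $\nabla S(\zeta(s))=n(s)$. Therefore
$$DF(y(s))\,e(s)=\frac{\langle\ell(s),e(s)\rangle}{\langle\zeta'(s)+a,\zeta'(s)\rangle}>0.\qquad∎$$

## Appendix D: Part 3, sufficiency in Theorem 1

Let $\mu^*$ satisfy the condition in (a) or (b). Fix $\varepsilon>0$ and put $\vartheta=J(y^*)+\varepsilon/2$. Let $y^p$ be a point with $B(y^p)\le J(y^*)$, taken in case (b) from the stated component.

In case (a), join $y^*$ to $y^p$ by a segment. In case (b), the two points lie in one component of $\{J<\vartheta\}$. This set is relatively open in the convex set $\mathcal Y$, so a polygonal path inside it joins them.

In either case, lift the vertices to plans, starting with $\mu^*$, and interpolate linearly. Mix in a small multiple of a strictly positive plan, approximate by Bernstein polynomials, and apply Lemma 3(1). By continuity, we obtain a smooth path $\mu(s)$ in $M^\circ$ whose curve $\zeta$ is embedded and which satisfies
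$$|\mu(0)-\mu^*|<\varepsilon,\qquad U(\mu(0),y(0))>\vartheta-\varepsilon,\qquad J(y(0))<\vartheta,\qquad B(y(1))<\vartheta.$$
The second inequality uses the efficiency of $\mu^*$. In case (b), we also have $J(y(s))<\vartheta$ for all $s$.

Choose $c(s)=\alpha s$ so that $J(y(s))+c(s)<\vartheta$ for all $s$. A sufficiently negative $\alpha$ works in case (a), and a small positive $\alpha$ works in case (b).

Next consider the inequality
$$\max_{y'\in\mathcal Y}\big[u(y',y(s))-\langle\lambda,y'-y(s)\rangle\big]+c(s)<\vartheta.\tag{12}$$
For each $s$, it holds when $\lambda$ is a supergradient of $u(\cdot,y(s))$ at $y(s)$. Such a supergradient exists because $y(s)\in\operatorname{ri}\mathcal Y$. The left side of (12) is continuous in $(s,\lambda)$ and convex in $\lambda$, so a partition of unity gives a smooth solution $\lambda(s)$.

The curve $-\lambda_E([0,1])$ is null in $E$. Adding a small constant vector of $E$ outside this curve makes $\lambda_E$ nowhere zero and preserves (12).

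Now (7) holds, and Lemma 3(2) gives (6). For all large $K$, Lemma 2 yields an $L$-Lipschitz commitment with outcome $\mu(0)$, against which a deviator earns at most $\vartheta<U(\mu(0),y(0))+\varepsilon$. In case (b), the response is unique. ∎

## Appendix E: The converse in Theorem 1

We use Browder's theorem [18]: if $\mathcal Y$ is a nonempty compact convex subset of a Euclidean space and $\Phi:[0,1]\times\mathcal Y\to\mathcal Y$ is continuous, then $\{(\theta,w):\Phi(\theta,w)=w\}$ has a connected component that meets both $\theta=0$ and $\theta=1$.

Let $(\sigma,w)$ be an $\varepsilon$-equilibrium with outcome $\mu$, and put $\varphi=\Gamma\sigma\circ G$. For $y',w'\in\mathcal Y$,
$$w'=\Big(1-\frac1K\Big)\varphi(w')+\frac{y'}K\quad\Longrightarrow\quad u(y',w')\le U(\mu,w)+\varepsilon.\tag{13}$$
Indeed, $w'$ is then a response when one leader commits to a constant plan attaining $u(y',w')$.

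Taking $y'=w'=w$ gives $J(w)\le U(\mu,w)+\varepsilon$. Every limit outcome is therefore efficient.

By concavity and a partition of unity, there is a continuous $b:\mathcal Y\to\mathcal Y$ with $u(b(w'),w')\ge B(w')-1/K$ for all $w'$. Define
$$\Phi(\theta,w')=\varphi(w')+\frac\theta K\big(b(w')-\varphi(w')\big).$$
At a fixed point, we have $|\varphi(w')-w'|\le d_{\mathcal Y}/K$, and (13) applies with $y'=(1-\theta)\varphi(w')+\theta b(w')$. By concavity and uniform continuity of $u$,
$$(1-\theta)J(w')+\theta B(w')\le U(\mu,w)+\varepsilon+\omega_K,\tag{14}$$
where $\omega_K\to0$ and $\omega_K$ does not depend on $\sigma$.

A fixed point with $\theta=1$ gives $\min B\le U(\mu,w)+\varepsilon+\omega_K$. Passing to the limit proves necessity in (a).

If the equilibrium is determinate, then $w$ is the only fixed point with $\theta=0$. Projecting Browder's component to $\mathcal Y$ gives a compact connected set that contains $w$. Since $B\ge J$, inequality (14) bounds $J$ on this whole set by $U(\mu,w)+\varepsilon+\omega_K$. It gives the same bound for $B$ at one of its points.

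Now take such equilibria with outcomes tending to $\mu^*$. Along a subsequence, these sets converge in the Hausdorff metric to a compact connected set. The limit contains $y^*$, lies in $\{J\le J(y^*)\}$, and contains a point where $B\le J(y^*)$. This proves necessity in (b). ∎

## Appendix F: Proofs of Theorem 2 and Corollary 1

**Efficient plans.** Let $y\in\operatorname{ri}\mathcal Y$, and let $\mu$ maximize $U(\cdot,y)$ among plans with offer $y$. Some strictly positive plan $\mu^+$ has the same offer.

Suppose $\mu$ has a zero entry $\mu_t(x,a)$, with $t$ as small as possible. Type $x$ has positive probability in period $t$, because all earlier entries are positive. Along $\mu+\theta(\mu^+-\mu)$, the entropy term of $(t,x)$ gains an amount of order $\theta\log(1/\theta)$. Every other term is concave and loses at most $O(\theta)$. This contradicts optimality, so $\mu\in M^\circ$.

On $M^\circ$, the second derivative of $U$ in a tangent direction is
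$$-\tau\sum_{t,x,a}\mu_t(x,a)\left(\frac{\dot\gamma^\mu_t(a|x)}{\gamma^\mu_t(a|x)}\right)^2.$$
It is negative in every nonzero direction, since the prescriptions determine the plan. So the maximizer $m(y)$ is unique. By the implicit function theorem, $m(y)$ and its Lagrange multiplier $\lambda^0(y)$, taken parallel to $\mathcal Y$, are smooth on $\operatorname{ri}\mathcal Y$. Hence $J$ is smooth there too, and
$$u(y',y)\le J(y)+\langle\lambda^0(y),y'-y\rangle\quad\text{for all }y'\in\mathcal Y.\tag{15}$$
For $\nu\in N$, the derivative of $U(\cdot,y)$ at $m(y)$ along $\nu$ is $\langle\lambda^0(y),\Gamma\nu\rangle$. Thus $y$ leaves a temptation if and only if $\lambda^0_E(y)\ne0$.

**Theorem 2.** Put $\vartheta=J(y^*)$. Take a smooth path in $M^\circ$ from $m(y^*)$ to a plan whose offer has $B<\vartheta$. In case 2, use the path $m(y(s))$. Apply Lemma 3(1) with a perturbation small enough to keep $B(y(1))<\vartheta$, and put $j(s)=\vartheta-J(y(s))$.

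In case 1, we have $j>0$ on $(0,1]$, because the perturbed path of offers is injective. In case 2, a sufficiently $C^1$-small perturbation keeps $j(s)\ge\alpha s/2$. Let $b(s)=j(s)/2$ in these two cases, and $b(s)=s$ otherwise.

Choose $a\in E$ with $|a|\le1/d_{\mathcal Y}$ outside the null set $\{-\lambda^0_E(y(s))/b(s):0<s\le1\}$. Set
$$\lambda(s)=\lambda^0(y(s))+b(s)a,\qquad c(s)=j(s)-b(s).$$
Then $c(0)=0$, and (15) gives (7). The projection $\lambda_E(s)$ is nonzero for $s>0$ by the choice of $a$, and at $s=0$ because $y^*$ leaves a temptation.

Lemma 3(2) and Lemma 2 now give a commitment with outcome $m(y^*)$ and payoff $\vartheta$, against which no deviator earns more than $\vartheta$. In cases 1 and 2, we have $c=j/2>0$ on $(0,1]$, so the equilibrium is determinate. ∎

**Corollary 1.** The cartel optimum maximizes $U(\mu,\Gamma\mu)$. Since $U$ is Lipschitz in its second argument, the entropy argument above shows that this plan is strictly positive. Its offer $y^*$ therefore lies in $\operatorname{ri}\mathcal Y$, and is the unique maximizer of $J$.

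The temptation gives $B(y^*)>J(y^*)$. So any competitive offer $y^c$ differs from $y^*$, and $B(y^c)=J(y^c)<J(y^*)$. Case 1 of Theorem 2 applies. ∎

## Appendix G: Proof of Theorem 3

Let one leader commit to a constant plan $\mu'$ with $U(\mu',w)=B(w)$, and let $w'$ be a response. Then $w=\varphi(w)$ and $w'=\varphi(w')+d/K$, with $|d|\le d_{\mathcal Y}$. Subtract these equations and take the inner product with $\delta=G(w')-G(w)$. By (4) and Lemma 1,
$$\frac\eta T|\delta|^2\le\eta\langle w'-w,\delta\rangle\le\frac{d_{\mathcal Y}}K|\delta|.$$
Since $G^{-1}$ is Lipschitz on $G(\mathcal Y)$, it follows that $|w'-w|\le C/(\eta K)$. The equilibrium condition gives
$$B(w)-C_U|w'-w|\le U(\mu',w')\le U(\mu,w)+\varepsilon,$$
which is the first claim.

If all leaders commit to the same constant competitive plan, its offer $w$ is the only response. A deviation moves the average offer by at most $d_{\mathcal Y}/K$. It therefore earns at most $B(w)+C_Ud_{\mathcal Y}/K$. ∎
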